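# A SUPERPOLYNOMIAL BENEFIT OF DATA REUSE IN LEARNING HIGH-DEGREE PARITIES UNDER STRUCTURED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anisotropic inputs help the mean-field Langevin dynamics learn a $k$-sparse parity, but the known guarantees need either time exponential in an effective dimension $d_{\rm eff}$ or more than $d_{\rm eff}^k$ samples. We show that a two-stage gradient method avoids both costs. The inputs lie on an arbitrarily rotated orthotope whose $k$ relevant coordinates have equal variance, $d^\alpha$ times that of the others ($0<\alpha<1$). The degree $k$ ranges from a large constant to a small power of $d$. We train a tanh neuron with a suitable fixed bias by noisy gradient descent on the unit sphere, under the hinge loss. With $d_{\rm eff}\,\mathrm{poly}(k)\ll d$ samples, the relevant part of every local minimum lies near a diagonal of the hidden $k$-cube. The dynamics reaches such a weight from any initialization in $\mathrm{poly}(k)\log^2d$ steps. Training the output layer of $O(k^2)$ rescaled and shifted copies of the neuron on $\mathrm{poly}(k)$ further samples then gives test error at most $1/k$. Reusing the batch is essential. If it is redrawn at every step, the same procedure from a uniform initialization has hinge risk $1-o(1)$ for $d_{\rm eff}^{\Omega(k)}$ steps, and for $\alpha\le1/6$ its test error is at least $1/2-o(1)$.

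## 1 INTRODUCTION

This paper concerns two-layer networks

$$f(z)=\frac1N\sum_{l=1}^N\phi(\langle w_l,z\rangle),\qquad z\in\mathbb R^d,\tag{1}$$

trained by gradient descent with Gaussian noise, which is the particle form of the mean-field Langevin dynamics (MFLD). Parities are the standard obstacle for such training. A product of $k$ independent signs is orthogonal to every polynomial of lower degree, so the population gradient at a generic weight decays rapidly with $k$ (Shalev-Shwartz et al., 2017; Barak et al., 2022).

**Parities under structured data.** Nitanda et al. (2024) asked how much anisotropy can help. Suppose the relevant coordinates have $d^\alpha$ times the variance of the others, so that $d_{\rm eff}\asymp d^{1-\alpha}$. For fixed $k$, they showed that MFLD learns from about $d_{\rm eff}$ samples, with width and time exponential in $d_{\rm eff}$. A coordinate transform built from the gradient covariance removes this exponential, but uses $d_{\rm eff}^kd$ samples. They left open whether this sample size can be reduced and how the two costs trade off. Mousavi-Hosseini et al. (2025) extended the first guarantee to multi-index models, again with exponential time.

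For growing $k$ there is a further difficulty, which remains even when the relevant subspace is known. Abbe et al. (2025) proved that a two-layer ReLU network with Gaussian initialization, trained by noisy population gradient descent on the correlation loss, needs exponential time to learn the parity of *all* its inputs. The network succeeds if its weights start on diagonals of the cube (see also Nachum and Yehudayoff, 2020; Abbe and Boix-Adserà, 2022). Such an initialization requires knowing the axes of the cube.

**The role of data reuse.** Repeated passes over a sample can outperform one-pass training. For fixed Gaussian single- and multi-index targets, the established gains are polynomial or logarithmic in $d$ (Dandi et al., 2024; Lee et al., 2024; Kovačević et al., 2026). The polynomial gains arise because reuse creates terms that are nonlinear in the label. Much larger gaps are possible for networks built to emulate other algorithms (Abbe et al., 2021).

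Our mechanism also comes from a nonlinear term, namely $y^2=1$. It carries no information about the label, but it does carry information about the inputs. Maennel et al. (2020) found a related second-order effect: training on random labels aligns the covariance of the weights with that of the data. We need a fourth-order effect, because the covariance does not distinguish a diagonal from any other direction of the relevant subspace.

### 1.1 OUR CONTRIBUTIONS

We use the hinge loss, unit-norm weights and a class of activations that includes $\tanh(2t/5+5)$. The relevant coordinates have equal magnitude, and $k$ exceeds a constant. Both $d_{\rm eff}$ and the variance ratio must exceed fixed powers of $k$.

- **Landscape.** For sample sizes in a window between $d_{\rm eff}$ and $d$, the relevant part of every local minimum of the empirical risk is close to a diagonal of the hidden cube (Theorem 1).
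- **Learning.** At low temperature and from any initialization, all but $\mathrm{poly}(k)\log^2d$ iterates of noisy gradient descent have this property (Theorem 2). A coordinate transform followed by output-layer training then learns the parity. Sample size, width and iteration count are all polynomial in $k$ (Corollary 1).
- **Separation.** With fresh batches or population gradients and a uniform initialization, tanh neurons fail for $d_{\rm eff}^{\Omega(k)}$ steps (Theorem 3). When $k$ is a small power of $d$, resampling the batch turns polynomial training time into $\exp(d^{\Omega(1)})$ (Corollary 2).

| result type | method | degree | sample size | width | iterations | source |
|---|---|---|---|---|---|---|
| upper bound | MFLD | fixed | $d_{\rm eff}$ | $\exp(d_{\rm eff})$ | $\exp(d_{\rm eff})$ | Nitanda et al. (2024) |
| upper bound | MFLD, transformed | fixed | $d_{\rm eff}^kd$ | $d^3$ | $O(1)$ | Nitanda et al. (2024) |
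| upper bound | reused batch | growing | $k^{20}d_{\rm eff}$ | $k^2$ | $k^{31}\log^2d$ | Corollary 1 |
| lower bound | fresh batches | growing | – | $k^2$ | $d_{\rm eff}^{k/40}$ | Corollary 2 |

*Table 1: Learning a parity under spiked covariance. The first two rows use the logistic loss with weight decay, and omit logarithms and all other dependence on $k$. The last two use the spherical two-stage procedure below, with $k_0\le k\le d^{\min(\alpha,1-\alpha)/41}$. Our exponents are not optimized.*

The separation concerns gradient training. A purpose-built algorithm could find the relevant subspace by PCA and obtain a diagonal by projecting one input onto it.

## 2 PROBLEM SETTING

**Parity classification.** We use the following data model.

**Definition 1 (Parity on a rotated orthotope).** *Let $U$ be an unknown orthogonal matrix, and let*

$$z=U(\zeta,x),\qquad y=\prod_{i=1}^k\zeta_i,$$

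*where $\zeta$ is uniform on $\{\pm1\}^k$ and $x$ is independent and uniform on $\prod_{j=1}^{d-k}\{\pm s_j\}$. The effective dimension and the variance ratio are*

$$d_{\rm eff}=\sum_js_j^2,\qquad\theta=1/\max_js_j^2.$$

**Example 1 (Spiked covariance).** *If $s_j^2=d^{-\alpha}$ for all $j$, then $\theta=d^\alpha$ and $d_{\rm eff}=(d-k)d^{-\alpha}$. Up to a global rescaling and the rotation, this is the spiked model of Nitanda et al. (2024).*

We write $U^\top w=(a,p)$ with $a\in\mathbb R^k$, so that $\langle w,z\rangle=\langle a,\zeta\rangle+\langle p,x\rangle$. The population hinge risk $\bar L(f)=\mathbb E(1-yf(z))_+$ bounds the classification error $\mathbb P(yf(z)\le0)$ from above.

**Activation.** The squared slope $V=(\phi')^2$ governs our analysis.

**Assumption 1.** *There are $B\ge1$ and $c_0>0$ such that:*

- *$\|\phi^{(j)}\|_\infty\le B^jj!$ for all $j\ge0$;*
- *$V''(0)>2V(0)$;*
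- *$\mathbb EV(X)\ge c_0$ and $\mathbb EV^{(4)}(X)\ge c_0$ for every symmetric random variable $X$ with $\mathbb Ee^{tX}\le e^{t^2}$ for all $t$.*

**Example 2.** *Assumption 1 holds for $\phi(t)=\tanh(\rho t+b)$ whenever $\rho\ge2/5$ and $b\ge18\rho^2+2$.*

The positive constants $c,C,c_1,k_0$ depend only on $\phi$. The values of $c$ and $C$ may change between lines.

**Assumption 2.** *The degree and the sample size $n$ satisfy*

$$k\ge k_0,\qquad d_{\rm eff}\ge k^{20},\qquad k^{20}\le\frac n{d_{\rm eff}}\le\min\left\{\frac{\theta}{k^{20}},\ e^{\sqrt k/(4B)}\right\}.$$

In Example 1 with $k\ge(4B\log d)^2$, the window is simply $k^{20}d_{\rm eff}\le n\le(d-k)/k^{20}$.

## 3 MEAN-FIELD LANGEVIN DYNAMICS ON THE SPHERE

Since $|\phi|\le1$, the empirical hinge risk of (1) on an i.i.d. sample equals

$$1-\frac1N\sum_{l=1}^NJ(w_l),\qquad J(w)=\frac1n\sum_{i=1}^ny_i\,\phi(\langle w,z^{(i)}\rangle).$$

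The particles therefore do not interact. With $\Pi(w)=w/\|w\|$, step size $\eta$ and temperature $\lambda$, each one follows

$$w_{\tau+1}=\Pi\left(w_\tau+\eta\nabla J(w_\tau)+\sqrt{2\lambda\eta}\,\xi_\tau\right),\qquad\xi_\tau\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d).\tag{2}$$

One particle will suffice for learning.

### 3.1 THE OBJECTIVE INDUCED BY MEMORIZATION

Under Assumption 2 the nuisance vectors $x^{(i)}$ are nearly orthogonal, as in analyses of benign overfitting (Bartlett et al., 2020). The weight $p$ can thus move each training preactivation slightly toward its label. The gain depends on the slope of $\phi$ at that example, and the slope depends on $a$. To quantify this, define

$$\varepsilon=\sqrt{\frac{d_{\rm eff}}n},\qquad F=\frac J\varepsilon,\qquad G(a)=\mathbb EV(\langle a,\zeta\rangle),$$

$$g(a)=\frac1{\sqrt{nd_{\rm eff}}}\sum_{i=1}^ny_i\,\phi'(\langle a,\zeta^{(i)}\rangle)\,x^{(i)},\qquad F_0(w)=\langle p,g(a)\rangle.$$

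Let $\|\cdot\|_{C^2}$ be the supremum, over the unit ball, of the largest of the absolute value, the gradient norm and the Hessian operator norm.

**Proposition 1.** *Under Assumptions 1 and 2, with probability at least $1-1/n$,*

$$\|F-F_0\|_{C^2}\le k^{-8},\qquad\big\|\,\|g\|^2-G\,\big\|_{C^2}\le k^{-8},$$

*and $\|\partial_v^jg(a)\|\le C\|v\|_1^j$ for all $a,v\in\mathbb R^k$ and $0\le j\le3$.*

For intuition, maximizing $F_0$ over $p$ on the sphere gives approximately $\sqrt{(1-\|a\|^2)G(a)}$, which does not involve the labels. Near the origin,

$$G(a)=V(0)+\frac{V''(0)}2\|a\|^2+\frac{V^{(4)}(0)}{24}\Big(3\|a\|^4-2\sum_ia_i^4\Big)+\cdots.$$

The quadratic term draws the weight into the relevant subspace. The quartic term favors equal magnitudes $|a_i|$.

## 4 MAIN RESULT: LEARNING FROM A REUSED BATCH

### 4.1 LANDSCAPE AND CONVERGENCE

**Definition 2 (Diagonal weight).** *A unit vector $w$ is diagonal if $\|a-\kappa\sigma\|_1\le\kappa/4$ for some $\sigma\in\{\pm1\}^k$ and $\kappa\ge c_1/\sqrt k$. Here $c_1$ is the constant fixed in the proof of Theorem 1.*

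The parity is a function of $\langle\sigma,\zeta\rangle$ for every sign vector $\sigma$, so all $2^k$ diagonals are equally useful.

**Theorem 1 (Every local minimum is diagonal).** *Suppose Assumptions 1 and 2 and the event of Proposition 1 hold. Let $\|w\|=1$ and $\Lambda=\langle w,\nabla F(w)\rangle$. If*

$$\|\nabla F(w)-\Lambda w\|\le k^{-8}\quad\text{and}\quad v^\top\nabla^2F(w)v\le\Lambda+k^{-3}\ \text{ for all unit }v\perp w,\tag{3}$$

*then $w$ is diagonal. In particular, every local minimum of the empirical risk $1-J$ on the sphere is diagonal.*

**Theorem 2 (Convergence).** *Under Assumptions 1 and 2, choose*

$$T\ge k^{30}\log^2d,\qquad\eta=k^{-2}\sqrt{n/d_{\rm eff}},\qquad d^{-10}\le2\lambda\eta\le\frac1{128\,dT}.$$

*From any unit vector $w_0$, with probability at least $1-2/n$, at most $Ck^{30}\log^2d$ of the iterates $w_0,\dots,w_{T-1}$ of (2) fail to be diagonal.*

We note two features of these results.

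- No logarithmic Sobolev inequality is used. The particle only has to leave saddle points, and it never has to mix between diagonals.
- The step size is well below the stability threshold, since $\eta\|\nabla^2J\|=O(1/k)$.

### 4.2 COORDINATE TRANSFORM AND THE OUTPUT LAYER

Nitanda et al. (2024) transform the input using the gradient covariance at initialization. At a local minimum on the sphere, $\nabla J(w)\nabla J(w)^\top$ is proportional to $ww^\top$. The unregularized form of their transform, applied after training, therefore keeps only $\langle w,z\rangle$. We fit a second network on this coordinate, as is also done for single-index targets (Bietti et al., 2022):

$$f_{w,\beta}(z)=\langle\beta,\psi(z)\rangle,\qquad\psi_j(z)=\tanh(k\langle w,z\rangle-j),\quad j=-k^2,\dots,k^2.\tag{4}$$

Its width is $M=2k^2+1$. The **two-stage procedure** is as follows.

1. Run (2) and set $w=w_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$.
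2. Starting at $\beta_0=0$, take one hinge-loss gradient step on each of $n'$ new examples:
$$\beta_{t+1}=\beta_t+M^{-1}y_t\psi(z_t)\,\mathbf 1\{y_tf_{w,\beta_t}(z_t)<1\}.$$
Return $\hat f=f_{w,\bar\beta}$, where $\bar\beta$ is the average of $\beta_0,\dots,\beta_{n'-1}$.

**Proposition 2.** *If $k\ge k_0$, $\theta\ge k^{40}$ and $w$ is diagonal, then $\mathbb E[\bar L(\hat f)\mid w]\le Ck^3/n'+e^{-\sqrt\theta}$.*

**Corollary 1 (Spiked covariance).** *Consider Example 1 under Assumption 1, with $0<\alpha<1$ and $k_0\le k\le d^{\min(\alpha,1-\alpha)/41}$. Set*

$$n=\lceil k^{20}d_{\rm eff}\rceil,\quad\eta=k^{-2}\sqrt{n/d_{\rm eff}},\quad2\lambda\eta=d^{-3},\quad T=\lceil k^{31}\log^2d\rceil,\quad n'=k^5.$$

*From any initialization, with probability at least $1-C/k$, both the hinge risk and the classification error of $\hat f$ are at most $1/k$.*

**Statistical versus computational cost.** In this regime gradient training does not have to choose between the two costs. The sample size is linear in $d_{\rm eff}$, the width is independent of $d$, and the iteration count is polynomial in $k$ and $\log d$.

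## 5 LOWER BOUND FOR FRESH BATCHES

Now let $J$ in (2) be computed from a new independent batch of size $n$ at every step. We allow $n=\infty$, meaning the population gradient, and we allow $\lambda=0$. The neuron may be as steep as the units in (4).

**Theorem 3.** *Fix $b\in\mathbb R$, and let $\phi(t)=\tanh(\rho t+b)$ with $0<\rho\le k$. Here $C$ and $k_0$ depend only on $b$. Suppose that $k\ge k_0$, $d_{\rm eff}\ge k^{20}$, $\theta\ge k^{40}$, and*

$$R:=\frac{\eta^2\rho^2d_{\rm eff}}n+2\lambda\eta d\le1,\qquad T\max\{1,\eta\rho\}\le d_{\rm eff}^{k/30}.$$

*Run (2) with fresh batches from a uniformly random unit vector, and put $\pi_0=\exp(-d_{\rm eff}^{1/4}/2)$.*

*(i) With probability at least $1-\pi_0$, for all $\tau\le T$ and all $\beta$,*

$$\|a_\tau\|^2\le d_{\rm eff}^{-1/4},\qquad\bar L(f_{w_\tau,\beta})\ge1-\|\beta\|_1\,d_{\rm eff}^{-k/25}.$$

*(ii) If all $s_j$ are equal, then with probability at least $1-d\pi_0$, for all $\tau\le T$ and all $\beta$,*

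$$\mathbb P\big(yf_{w_\tau,\beta}(z)\le0\big)\ge\tfrac12-Ck^2\sqrt\theta\,d_{\rm eff}^{-1/8}.$$

The condition $R\le1$ says that the random part of a step is at most of the order of the sphere's radius.

**Corollary 2 (Separation).** *Take $\phi$ from Example 2, and keep the data model and the values of $n,\eta,\lambda$ from Corollary 1. Run the two-stage procedure with fresh batches, a uniform initialization, and any $T,n'\le d_{\rm eff}^{k/40}$. With probability at least $1-1/k$,*

$$\bar L(\hat f)\ge1-d_{\rm eff}^{-k/100},$$

*and, if $\alpha\le1/6$, the classification error of $\hat f$ is at least $1/2-Cd^{-1/100}$.*

The proof shows that fresh gradient noise spreads the weight over the nuisance coordinates. Barzilai and Shamir (2026) also prove limitations of SGD outside the statistical query framework. The closest lower bound for high-degree parities is that of Abbe et al. (2025), which relies on injected noise.

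## 6 CONCLUSION

On anisotropic inputs, partial memorization of a fixed batch creates an unsupervised objective whose local optima are the features needed for a parity of high degree. This gives guarantees polynomial in $k$, and a superpolynomial gap between reusing and resampling data.

Our results need equal scales on the support, a norm constraint, a suitable activation and a separate output-layer stage. The constants are large. We do not prove the same guarantees for Euclidean MFLD with the logistic loss. That case, unequal scales and joint training of both layers remain open.

---

# Appendix

The procedure commutes with rotations, so we take $U=I$. We write $m=d_{\rm eff}$, $\delta=k^{-8}$ and $\gamma=k^{-3}$, and we use $k\ge k_0$ to absorb constants. Note that $d\ge m\theta\ge k^{60}$. The variable $\upsilon$ is uniform on $[-1,1]$ and $\zeta'$ is a uniform sign, both independent of everything else. The standard concentration inequalities we use can be found in Vershynin (2018).

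## A PROOFS OF PROPOSITION 1 AND EXAMPLE 2

For continuously differentiable $H$,

$$\mathbb E[\zeta'H(s\zeta'+t)]=s\,\mathbb EH'(s\upsilon+t).\tag{5}$$

**Lemma 1.** *For $I\subseteq[k]$, $1\le r\le|I|$, smooth $H$ and $t\in\mathbb R$,*

$$\Big|\mathbb E\Big[H(\langle a,\zeta\rangle+t)\prod_{i\in I}\zeta_i\Big]\Big|\le\big(\|a\|^2/|I|\big)^{r/2}\|H^{(r)}\|_\infty.$$

*Proof.* Apply (5) to the $r$ indices of $I$ with the smallest $|a_i|$. The mean of their $a_i^2$ is at most $\|a\|^2/|I|$, so the AM–GM inequality bounds their product. $\square$

**Proof of Proposition 1.**

*Step 1: the Gram matrix.* Let $X$ have rows $x^{(i)}$. For a unit $v\in\mathbb R^n$, we have $\|X^\top v\|^2=\sum_js_j^2\langle v,\chi_j\rangle^2$, where the $\chi_j$ are independent sign vectors. The mean is $m$, and $\sum_js_j^4\le m/\theta$. Bernstein's inequality gives

$$\mathbb P\big(|\|X^\top v\|^2-m|>t\big)\le2\exp\big(-c\min\{t^2\theta/m,\ t\theta\}\big).$$

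Take a union bound over a $1/4$-net of size $9^n$. With probability at least $1-e^{-n}$,

$$\|XX^\top/m-I\|\le C\sqrt{n/(m\theta)}\le Ck^{-10}.\tag{6}$$

In particular,

$$\frac1n\sum_i\langle q,x^{(i)}\rangle^2\le2\varepsilon^2\|q\|^2\quad\text{for all }q.\tag{7}$$

*Step 2: linearization in $p$.* Put $t_i=\langle a,\zeta^{(i)}\rangle$, $u_i=\langle p,x^{(i)}\rangle$ and $E(t,u)=\phi(t+u)-\phi(t)-\phi'(t)u$. Then

$$F-F_0=\frac{J(a,0)}\varepsilon+\frac1{n\varepsilon}\sum_iy_iE(t_i,u_i).\tag{8}$$

The functions $E,E_t,E_{tt}$ are $O(u^2)$. Also $E_u,E_{tu}$ are $O(|u|)$, and $E_{uu}=O(1)$. The derivative of $t_i$ along a unit direction is at most $\sqrt k$ in absolute value. By (7) and Cauchy–Schwarz, the last term of (8) has $C^2$ norm at most $Ck\varepsilon\le Ck^{-9}$.

*Step 3: empirical averages.* Let $\hat G(a)=\frac1n\sum_iV(t_i)$. Every partial derivative of order at most two of $J(a,0)$ or $\hat G(a)$ is an average of i.i.d. terms. These terms are bounded by $C$ and are $C\sqrt k$-Lipschitz in $a$.

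Apply Hoeffding's inequality on a $1/n$-net of the unit ball, of size $(3n)^k$. With probability at least $1-n^{-k}$, all these averages are uniformly within $C\sqrt{k\log n/n}$ of their means. Since $\log n\le\log m+\sqrt k$ and $m\ge k^{20}$, we have $k\log n/m\le k^{-18}$. The resulting $C^2$ errors are therefore at most

$$Ck\sqrt{k\log n/n}\le Ck^{-9}\varepsilon.$$

For the means of $J(a,0)$ and its partial derivatives, use Lemma 1 with $|I|\ge k-2$ and $r+2=\lfloor\sqrt{k-2}/(eB)\rfloor$. Each mean has absolute value at most

$$(k-2)^{-r/2}\big(B(r+2)\big)^{r+2}\le ke^{-r}\le ke^{-\sqrt k/(3B)}.$$

As $\varepsilon\ge e^{-\sqrt k/(8B)}$, the first term of (8) also has $C^2$ norm at most $Ck^{-9}$.

*Step 4: the vector $g$.* Write $g(a)=X^\top q(a)/\sqrt m$, where $q(a)=n^{-1/2}(y_i\phi'(t_i))_{i\le n}$. Then $\|\partial_v^jq\|\le C\|v\|_1^j$ for $j\le3$, and (6) gives the same bound for $g$. Since $y_i^2=1$,

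$$\|g\|^2-\hat G=q^\top(XX^\top/m-I)q.$$

This has $C^2$ norm at most $Ck\cdot k^{-10}$. Step 3 bounds $\hat G-G$. Finally $Ck^{-9}\le k^{-8}$ and $e^{-n}+n^{-k}\le1/n$. $\square$

**Proof of Example 2.** On the strip $|\mathrm{Im}\,u|\le\pi/4$ we have $|\tanh u|\le1$. Cauchy's estimate gives

$$\|\tanh^{(j)}\|_\infty\le(4/\pi)^jj!.\tag{9}$$

Let $u=\rho t+b$ and $S=\mathrm{sech}^2u$. Using $\frac{d^2}{du^2}S^j=4j^2S^j-(4j^2+2j)S^{j+1}$, we obtain

$$V=\rho^2S^2,\qquad V''=\rho^4(16S^2-20S^3),\qquad V^{(4)}=\rho^6(256S^2-1040S^3+840S^4).$$

Since $b\ge4$, we get $V''(0)/V(0)\ge\frac4{25}(16-80e^{-8})>2$.

With $q=e^{-2u}$ we have $S=4q/(1+q)^2$. Hence $S^2\ge16q^2(1-4q)$ and $S^3\le64q^3$, and so

$$V\ge16\rho^2(q^2-21q^3),\qquad V^{(4)}\ge4096\rho^6(q^2-21q^3).$$

Now let $t=X$ be as in Assumption 1. Then $\mathbb Eq^2\ge e^{-4b}$ by Jensen's inequality, and $\mathbb Eq^3\le e^{-6b+36\rho^2}\le e^{-4b-4}$. Since $21e^{-4}<1/2$, both expectations are bounded below by a positive constant. $\square$

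## B PROOF OF THEOREM 1

Proposition 1 gives the following bounds on the unit ball:

$$|F|\le C,\quad\|\nabla F\|\le C\sqrt k,\quad\|\nabla^2F\|+\|\nabla^2F_0\|\le Ck,\quad\|\nabla^3F_0\|\le Ck^{3/2}.\tag{10}$$

Define

$$D_i=\mathbb EV''\Big(a_i\upsilon+\sum_{l\ne i}a_l\zeta_l\Big).$$

By (5) and the identity $\partial_i^2G=\mathbb EV''(\langle a,\zeta\rangle)$,

$$\partial_iG=a_iD_i,\qquad|\partial_i^2G-D_i|\le C|a_i|.\tag{11}$$

The next lemma is a quantitative form of the Schur-concavity property of Eaton (1970).

**Lemma 2.** *If $\|a\|\le1$ and $|a_i|\le|a_j|$, then $D_i-D_j\ge\frac{c_0}3(a_j^2-a_i^2)$.*

*Proof.* Put $u=|a_i|$ and $v=|a_j|$. We may assume $i\ne j$ and $v>0$. Let

$$W(t)=\mathbb EV''\Big(t\zeta'+\sum_{l\ne i,j}a_l\zeta_l\Big),\qquad X_1=u\upsilon+v\zeta',\qquad X_2=v\upsilon+u\zeta'.$$

The function $W$ is even, and $D_i=\mathbb EW(X_1)$, $D_j=\mathbb EW(X_2)$.

For $|t|\le u+v$ we have $t^2+\sum_{l\ne i,j}a_l^2\le2$, so Assumption 1 gives $W''(t)\ge c_0$. Thus $W(t)-c_0t^2/2$ is nondecreasing in $|t|$ on this range.

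The variable $|X_1|$ is uniform on $[v-u,v+u]$. The law of $|X_2|$ is a mixture of this law, with weight $u/v$, and the uniform law on $[0,v-u]$. So $|X_1|$ stochastically dominates $|X_2|$, and

$$D_i-D_j\ge\frac{c_0}2\big(\mathbb EX_1^2-\mathbb EX_2^2\big)=\frac{c_0}3(v^2-u^2).\qquad\square$$

**Proof of Theorem 1.** Put $Q=\|a\|^2$ and $K=\nabla^2F_0(w)-\Lambda I$. By (3) and Proposition 1,

$$\|g-\Lambda p\|\le2\delta,\qquad|\langle p,\partial_ig\rangle-\Lambda a_i|\le2\delta,\qquad v^\top Kv\le2\gamma\|v\|^2\quad(v\perp w).\tag{12}$$

*Step 1: first-order conditions.* We have $\|g\|^2\ge c_0-\delta$, so $|\Lambda|\ge c$. Taking $v=(0,q)$ with $q\perp p$ in (12) gives $\Lambda\ge-2\gamma$. Hence $c\le\Lambda\le C\sqrt k$. Since $\|g\|$ and $\|\partial_ig\|$ are bounded by $C$,

$$G=\Lambda^2(1-Q)+O(\delta),\qquad\partial_iG=2\langle g,\partial_ig\rangle+O(\delta)=2\Lambda^2a_i+O(\sqrt k\,\delta).\tag{13}$$

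Together with (11), this gives

$$|D_i-2\Lambda^2|\le Ck^{-7/2}\quad\text{whenever }|a_i|>k^{-4}.\tag{14}$$

*Step 2: small coordinates.* Suppose $|a_i|\le k^{-4}$, and let $v=(e_i,\partial_ig/\Lambda)$. Then $\|v\|\le C$ and $\langle v,w\rangle=2a_i+O(\delta)=O(k^{-4})$. Projecting $v$ onto $w^\perp$ and using $\|K\|\le Ck$, we obtain $v^\top Kv\le Ck^{-3}$ from (12). On the other hand,

$$v^\top Kv=\frac{\|\partial_ig\|^2}\Lambda+\langle p,\partial_i^2g\rangle-\Lambda=\frac{\partial_i^2\|g\|^2}{2\Lambda}-\Lambda+O(\delta)=\frac{\partial_i^2G-2\Lambda^2}{2\Lambda}+O(\delta).$$

Combining this with (11) and (14) yields

$$D_i\le2\Lambda^2+Ck^{-5/2}\quad\text{for every }i.\tag{15}$$

*Step 3: $a$ is bounded away from zero.* If $Q\le1/2$, then $D_1=V''(0)+O(\sqrt Q)$, while (13) gives $\Lambda^2=V(0)+O(\sqrt Q+\delta)$. By (15),

$$0<V''(0)-2V(0)\le C\sqrt Q+Ck^{-5/2}.$$

So in all cases $Q\ge c_1^2$ for a constant $c_1>0$.

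*Step 4: the magnitudes agree.* Let $\kappa=|a_j|=\max_i|a_i|$. Then $\kappa\ge c_1/\sqrt k$, so (14) applies to $j$. Lemma 2 and (15) give $\kappa^2-a_i^2\le Ck^{-5/2}$ for every $i$. Taking $\sigma$ to be the signs of $a$,

$$\|a-\kappa\sigma\|_1=\sum_i(\kappa-|a_i|)\le\frac{Ck^{-3/2}}\kappa\le Ck^{-1/2}\kappa\le\frac\kappa4.\qquad\square$$

## C PROOFS OF THEOREM 2, PROPOSITION 2 AND COROLLARY 1

Put $h=k^{-2}$, $\nu=\sqrt{2\lambda\eta}$ and $r=h\delta/4=k^{-10}/4$. The update (2) becomes

$$w_{\tau+1}=\Phi(w_\tau,\nu\xi_\tau),\qquad\Phi(u,e)=\Pi(u+h\nabla F(u)+e).$$

Since $\nu\ge d^{-5}$, we can choose $t_0=\lceil Ck^5\log d\rceil$ with $(1+h\gamma/4)^{1-t_0}\le\nu d^{-11}$.

The next proof adapts the two-trajectory coupling of Jin et al. (2021). We use the low rank of $\nabla^2F_0$ to obtain a spectral gap.

**Lemma 3.** *Work on the event of Proposition 1, and start (2) at a non-diagonal $w$. The probability that $\|\nu\xi_\tau\|\le r$ and $\|w_{\tau+1}-w\|\le r$ for all $\tau<t_0$ is at most $d^{-11}$.*

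*Proof.* Let $P=I-ww^\top$. By Theorem 1, one of the conditions in (3) fails. If $\|P\nabla F(w)\|>\delta$ and $\|\nu\xi_0\|\le r$, then

$$\|w_1-w\|\ge\|Pw_1\|\ge(h\delta-r)/2>r,$$

so the event is empty. We may therefore assume that the gradient condition holds and the Hessian condition fails.

*Linearization.* Define

$$A=\frac{P(I+h\nabla^2F_0(w))P}{1+h\Lambda}.$$

By (10), $A$ is positive semidefinite. Its top eigenvalue is at least $1+h(\gamma-\delta)/(1+h\Lambda)\ge1+h\gamma/2$.

Let $\|u\|\le1$, $\|u-w\|\le r$ and $\|e\|\le r$. Then $u+h\nabla F(u)+e=(1+h\Lambda)w+O(r)$. The derivative of $\Pi$ at this point is $P/(1+h\Lambda)+O(r)$. Also,

$$h\nabla^2F(u)=h\nabla^2F_0(w)+O(h\delta+hk^{3/2}r)=h\nabla^2F_0(w)+O(r).$$

For unit vectors $u,u'$ within $r$ of $w$, the relation $u-u'\perp u+u'$ gives $|\langle u-u',w\rangle|\le r\|u-u'\|$. Integrating along the segment between them,

$$\|\Phi(u,e)-\Phi(u',e)-A(u-u')\|\le Cr\|u-u'\|.\tag{16}$$

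*An expanding cone.* As $F_0$ is linear in $p$, its Hessian has rank at most $2k$. So $A$ has at most $2k+2$ distinct eigenvalues. Hence $[1+h\gamma/4,\,1+h\gamma/2]$ contains an interval $(\mu_-,\mu_+)$ of length at least $k^{-6}/20$ with no eigenvalue in it.

Let $P_+$ project onto the eigenspaces with eigenvalue at least $\mu_+$, and let $P_-=I-P_+$. Suppose $\Delta=u-u'$ satisfies $\|P_-\Delta\|\le\|P_+\Delta\|$. By (16), the next difference $\Delta'$ satisfies

$$\|P_+\Delta'\|\ge(\mu_+-Cr)\|P_+\Delta\|,\qquad\|P_-\Delta'\|\le(\mu_-+Cr)\|P_+\Delta\|.$$

Since $r\le k^{-10}$, the cone condition is preserved, and $\|P_+\Delta\|$ grows by a factor of at least $1+h\gamma/4$.

*Coupling.* Let $v$ be a top unit eigenvector of $A$. Fix all the noise except $\langle\nu\xi_0,v\rangle$. Suppose that two values of this coordinate, at distance $s$, both realize the event in the lemma.

After one step the two trajectories differ by $\pm s\,(v/(1+h\Lambda)+O(r))$. This vector lies in the cone, and its $P_+$ component has norm at least $s/2$. At time $t_0$ we get

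$$\frac s2(1+h\gamma/4)^{t_0-1}\le2r,$$

so $s\le\nu d^{-11}$. A set of this diameter has $\mathcal N(0,\nu^2)$ measure at most $d^{-11}$. $\square$

**Proof of Theorem 2.** Work on the event of Proposition 1, and run the chain for $2T$ steps. The hypotheses give $t_0\le T\le d^9$. Put $\omega=2\nu\sqrt d$, so that $\omega^2\le1/(32T)$ and $\omega\le r$.

By Gaussian concentration, Lemma 3 and the Markov property, the following hold except with probability $2Te^{-d/2}+Td^{-11}\le1/d\le1/n$:

- every noise vector $\nu\xi_\tau$ has norm at most $\omega$;
- from every non-diagonal $w_\tau$ with $\tau<T$, the chain moves more than $r$ within $t_0$ steps.

Let $\Delta_\tau=w_{\tau+1}-w_\tau$. Among unit vectors, $\Pi(Y)$ maximizes the inner product with $Y$. Hence

$$\langle\Delta_\tau,\ w_\tau+h\nabla F(w_\tau)+\nu\xi_\tau\rangle\ge0.$$

Using $\langle\Delta_\tau,w_\tau\rangle=-\|\Delta_\tau\|^2/2$ and (10),

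$$h\big(F(w_{\tau+1})-F(w_\tau)\big)\ge\Big(\frac12-Chk\Big)\|\Delta_\tau\|^2-\omega\|\Delta_\tau\|\ge\frac18\|\Delta_\tau\|^2-\omega^2.$$

Summing gives $\sum_{\tau<2T}\|\Delta_\tau\|^2\le8(Ch+2T\omega^2)\le1$.

Cover the non-diagonal times below $T$ greedily by disjoint windows of length $t_0$, each starting at a non-diagonal time. By Cauchy–Schwarz, each window contributes at least $r^2/t_0$ to the sum. So there are at most $t_0/r^2$ windows, and at most $t_0^2/r^2\le Ck^{30}\log^2d$ non-diagonal times. $\square$

**Proof of Proposition 2.** We first construct a separator of small norm. From $\kappa(k-1/4)\le\|a\|_1\le\sqrt k$ we get $\kappa\le2/\sqrt k$. Let $\mathcal E$ be the event $|\langle p,x\rangle|\le\kappa/4$. By Hoeffding's inequality,

$$\mathbb P(\mathcal E^c)\le2\exp\big(-c_1^2\theta/(32k)\big).$$

Write $\langle\sigma,\zeta\rangle=2i-k$ with $i\in\{0,\dots,k\}$. Then $y=\pm(-1)^i$, with a sign depending only on $\sigma$. For $l=0,\dots,k$, let $j_l$ be an integer nearest to $k\kappa(2l-k-1)$. These integers are distinct and lie in $[-k^2,k^2]$.

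Let $S_l=1$ if $i\ge l$, and $S_l=-1$ otherwise. On $\mathcal E$ we have $|\langle w,z\rangle-\kappa(2i-k)|\le\kappa/2$, and so

$$S_l\,(k\langle w,z\rangle-j_l)\ge(k\kappa-1)/2\ge c\sqrt k.$$

Thus $|\psi_{j_l}(z)-S_l|\le2e^{-c\sqrt k}$. We also have the identity

$$(-1)^i=\mathbf 1\{k\text{ even}\}\,S_0+\sum_{l=1}^k(-1)^lS_l.$$

Multiplying these coefficients by $\pm3$ gives $\beta^*$ with $\|\beta^*\|^2\le9(k+1)$ and

$$yf_{w,\beta^*}(z)\ge2-(3k+5)\mathbf 1_{\mathcal E^c}.$$

The rest is the perceptron argument. Let $\ell_t$ be the hinge loss of $\beta_t$ on example $t$. Since $\|\psi\|^2\le M$, whether or not an update occurs,

$$\|\beta_t-\beta^*\|^2-\|\beta_{t+1}-\beta^*\|^2\ge\frac2M\big(\ell_t-(3k+5)\mathbf 1_{\mathcal E_t^c}\big).$$

Sum over $t$, take expectations and use convexity. As $\theta\ge k^{40}$,

$$\mathbb E[\bar L(\hat f)\mid w]\le\frac{9M(k+1)}{2n'}+(3k+5)\,\mathbb P(\mathcal E^c)\le\frac{Ck^3}{n'}+e^{-\sqrt\theta}.\qquad\square$$

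**Proof of Corollary 1.** Here $\theta\ge k^{41}$ and $m\ge k^{41}/2$, so Assumption 2 holds. Also $T\le d$, so $2\lambda\eta=d^{-3}$ is admissible. By Theorem 2, the selected iterate is diagonal with probability at least $1-C/k$. Proposition 2 then bounds the expected risk by $C/k^2$, and Markov's inequality finishes the proof. $\square$

## D LOWER BOUND FOR FRESH BATCHES

Constants in the proof of Theorem 3 depend only on $b$. If necessary, define $\Pi(0)$ to be any unit vector.

**Lemma 4.** *Under the hypotheses of Theorem 3, let $w$ be a unit vector with $\|a\|^2\le m^{-1/4}$. Then, for every $j$,*

$$\big\|\mathbb E[y\tanh'(\rho\langle w,z\rangle+b)\,z]\big\|\le m^{-k/25},\qquad|\mathbb E[y\psi_j(z)]|\le m^{-k/25}.$$

*Proof.* Condition on $x$ and apply Lemma 1 with $r=k-1$. By (9) and the bound $(4/\pi)^kk!\le k^{k-1}$, valid for large $k$, each of the $k$ relevant components of the vector is at most

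$$\big(2k^{3/2}m^{-1/8}\big)^{k-1}\le\big(2m^{-1/20}\big)^{k-1}\le\frac{m^{-k/25}}{k+1}$$

in absolute value. The same bound holds along every unit nuisance direction $q$, because $\mathbb E|\langle q,x\rangle|\le1$. It also holds for $\mathbb E[y\psi_j]$. $\square$

**Lemma 5.** *Under the hypotheses of Theorem 3, fix $j>k$ and let $I=[k]\cup\{j\}$. With probability at least $1-\pi_0$, we have $\|(w_\tau)_I\|^2\le m^{-1/4}$ for all $\tau\le T$.*

*Proof.* We use an exponential drift argument in the style of Hajek (1982). Condition on a current point $w$ with $Q:=\|w_I\|^2\le m^{-1/4}$. Write the next point as $\Pi(w+\Delta)$, and let $Q'$ be its value of $Q$. Define

$$H=\langle w_I-Qw,\Delta\rangle,\qquad\mu=\min\{\|\Delta\|^2,1\}.$$

Let $Z$ be the norm of the projection of $\Delta$ onto $\mathbb R^I+\mathrm{span}(w)$, a space of dimension at most $k+2$. Since $\|w_I-Qw\|^2=Q(1-Q)$, we have $|H|\le\sqrt Q\,Z$.

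*Step 1: a deterministic inequality.* We claim that

$$Q'-Q\le2H+116Z^2-Q\mu/6.\tag{17}$$

If $Z\ge1/2$, the right side exceeds $1$. Otherwise $D:=\|w+\Delta\|^2$ lies in $[1/4,\,2+\|\Delta\|^2]$. This gives $\|\Delta\|^2/D\ge\mu/3$ and $|1/D-1|\le8Z+4\mu$. Therefore

$$Q'-Q=\frac{2H+\|\Delta_I\|^2-Q\|\Delta\|^2}D\le2H+20Z^2+8\sqrt Q\,Z\mu-\frac{Q\mu}3.$$

Now (17) follows from $8\sqrt Q\,Z\le Q/6+96Z^2$.

*Step 2: the law of the increment.* By Lemma 4,

$$\iota:=\|\mathbb E\Delta\|\le\eta\rho\,m^{-k/25}\le\frac1{Tm}.$$

Every unit projection of $z$ is $1$-sub-Gaussian, and $|\tanh'|\le1$. So every unit projection of $\Delta-\mathbb E\Delta$ is sub-Gaussian with variance proxy at most $C(\eta^2\rho^2/n+2\lambda\eta)\le CR/m$. Put $s=\sqrt m$. Applying Hölder's inequality over the at most $k+2$ coordinates that make up $Z$, we obtain

$$\mathbb Ee^{6sH}\le e^{Cs\iota+CQR},\qquad\mathbb Ee^{348sZ^2}\le e^{Cs\iota+CkR/\sqrt m}.\tag{18}$$

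Next, $\mathbb E(\rho\langle w,z\rangle)^2\le k^2(m^{-1/4}+1/\theta)\le1/2$. Hence $\tanh'(\rho\langle w,z\rangle+b)\ge c$ with probability at least $1/2$. Since $\|z\|^2=m+k$, Lemma 4 gives $\mathbb E\|\Delta-\mathbb E\Delta\|^2\ge cR$.

Expanding the fourth moment of a sum of independent centered vectors gives $\mathbb E\|\Delta-\mathbb E\Delta\|^4\le CR^2$. Consequently $\mathbb E\|\Delta\|^4\le C(\mathbb E\|\Delta\|^2)^2$. The Paley–Zygmund inequality yields $\mathbb P(\mu\ge cR)\ge c$, and thus

$$\mathbb Ee^{-sQ\mu/2}\le e^{-cR}\quad\text{if }sQ\ge1.\tag{19}$$

*Step 3: the drift bound.* Apply Hölder's inequality to the three terms of (17). Both $Q$ and $k/\sqrt m$ are small, so (18) and (19) give $\mathbb Ee^{s(Q'-Q)}\le e^{1/T}$ when $sQ\ge1$. When $sQ<1$, (18) alone gives the bound $e^{1+1/T}$. In either case,

$$\mathbb Ee^{sQ'}\le e^{1/T}\big(e^{sQ}+e^2\big).$$

The uniform initialization is sub-Gaussian with variance proxy $C/d$, so $\mathbb Ee^{sQ_0}\le C$. Stop the chain when $Q$ first exceeds $m^{-1/4}$. At time $T$ the stopped chain satisfies $\mathbb Ee^{sQ}\le CT$. By Markov's inequality, it has stopped with probability at most $CTe^{-m^{1/4}}$. This is at most $\pi_0$, because $\log T\le m^{1/20}\log m$. $\square$

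**Proof of Theorem 3.** Part (i) follows from Lemmas 4 and 5 and the inequality $\bar L(f)\ge1-\mathbb E[yf]$.

For (ii), take a union bound over $j$ in Lemma 5. Every iterate then satisfies $\|a\|\le m^{-1/8}$, $\|p\|_\infty\le m^{-1/8}$ and $\|p\|^2\ge1/2$. By the Berry–Esseen theorem, $\langle p,x\rangle$ falls in any given interval of length $2|a_1|$ with probability at most

$$C\big(|a_1|\sqrt\theta+\|p\|_\infty\big)\le C\sqrt\theta\,m^{-1/8}.$$

The function $t\mapsto\sum_j\beta_j\tanh(kt-j)$ is rational in $e^{2kt}$, with a numerator of degree at most $M$. If it vanishes identically, the error is $1$. Otherwise it has at most $M$ real zeros.

Flipping $\zeta_1$ flips $y$. It leaves $\mathrm{sign}f_{w,\beta}$ unchanged unless $\langle w,z\rangle-a_1\zeta_1$ is within $|a_1|$ of a zero. Hence

$$|\mathbb E[y\,\mathrm{sign}f_{w,\beta}(z)]|\le CM\sqrt\theta\,m^{-1/8}.$$

The claim follows from $\mathbb P(yf\le0)\ge(1-\mathbb E[y\,\mathrm{sign}f])/2$. $\square$

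**Proof of Corollary 2.** Here $R=\rho^2k^{-4}+d^{-2}\le1$ and $\eta\rho\le Ck^8\le m$. So Theorem 3 applies to every $T\le m^{k/40}$. Each second-stage step increases $\|\beta\|_1$ by at most $1$, so $\|\bar\beta\|_1\le n'\le m^{k/40}$. Part (i) gives the bound on the hinge risk, and $\pi_0\le1/(2k)$.

If $\alpha\le1/6$, then $d\pi_0\le1/(2k)$ and

$$k^2\sqrt\theta\,m^{-1/8}\le Cd^{\,2\alpha/41+\alpha/2-(1-\alpha)/8}\le Cd^{-1/100}.$$

Part (ii) gives the bound on the classification error. $\square$
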